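# A Short Proof of the Worst-Case Guarantee for Budget Pacing with Compatible Forecasts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moor et al. pace sponsored campaigns along an exponential curve whose initial part is replaced by a line segment, chosen from a forecast of budget utilisation. Their main theorem says that this preserves the worst-case guarantee if the forecast is *compatible*, that is, at most the realised utilisation. For positive scores in $[\Pi,U]\subseteq(0,1]$, their argument gives the competitive ratio $2A$, where $A=\ln(1+2U/\Pi)$. It treats allocations as infinitesimal and requires $\Pi\ge0.064$.

We give a short, elementary proof for their highest-paced-bid rule. It rests on one convexity observation and one telescoping sum. For compatible forecasts and **every** $\Pi>0$, it gives the ratio $2A$ when impressions are allocated in small steps, with the bound tending to $3A/2$ as the step vanishes. It also gives $2A$ for indivisible impressions when all budgets are at least $2A$. In the original range $\Pi\ge0.064$, a supplementary calculation shows that budgets of four impressions suffice and that three do not. The theorem compares guarantees: we show that a compatible forecast can lower the value on an individual instance.

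## 1 INTRODUCTION

A platform that serves sponsored content must decide whether to spend a campaign's budget now or save it for a better impression. A common solution subtracts a *pacing coefficient* from each campaign's score and serves the highest resulting bid. If the coefficient grows exponentially with budget utilisation and budgets are large, the competitive ratio is logarithmic in the range of the scores.

Moor, Berglund, Karlbom, Dai, Kretschman and Lalmas [1] let a forecast modify this curve. The coefficient grows linearly until the anticipated utilisation is reached, and exponentially afterwards. Their main theorem [1, Statement 3] says that a compatible forecast preserves the guarantee of the exponential curve [1, Statement 2].

Their proof differentiates a dual objective separately on the two parts of the curve. The linear part needs a Taylor estimate, a maximisation over the forecast, and a numerical solution of $e^{A-1}\le4A-2$. This last inequality is responsible for the hypothesis $\Pi\ge0.064$.

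In this paper, we show that the linear part needs no growth estimate at all. It is a chord of a convex curve, so every coefficient lies between the values of the exponential curve at the *current* and the *final* utilisation. These two bounds let us do all the accounting on the exponential curve, and the forecast then disappears from the argument.

Our contributions, for compatible forecasts, are:

- A single self-contained proof of the ratio $2A$ for both curves (Statement 1). It holds for every $\Pi>0$, given either small allocation steps or budgets of at least $2A$. It also allows forecasts to be revised during the run.
- The smallest budget for which the ratio $2A$ holds with indivisible impressions throughout the range $\Pi\ge0.064$, namely four (Statement 2). This supplement is not needed in the infinitesimal setting analysed in [1].

Two points of interpretation matter. First, [1] words its theorem as saying that the refined solution is "at least as good" as the unrefined one. Its proof compares competitive ratios, and that is the assertion we prove. The instance-by-instance reading is false (Section 5.1). Second, the printed inner loop of the refined algorithm need not terminate. We therefore analyse the allocation rule as its authors describe it in [1, Section 4.3], as explained in Section 3.2.

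Section 2 credits earlier work, and Section 3 fixes the model. Section 4 states the results, Section 5 examines their limits, and Section 6 concludes. The entire main proof is in Appendix A.1.

## 2 RELATED WORK

**Exponential Pacing Curves.** Exponential prices, and the practice of charging their growth to accepted requests, go back at least to Awerbuch, Azar and Plotkin [2]. Buchbinder and Naor [3] develop the primal-dual version on which [1] builds. Zhou et al. [4] use a threshold curve for online knapsack, while Ma and Simchi-Levi [5] and Sun et al. [6] treat several resources. Without forecasts, these works obtain sharper constants from other curves. For example, [6] achieves a ratio of at most $2+\ln(U/\Pi)$ for fractional allocations. Our subject is the particular curve of [1].

**Allocation with Forecasts.** Buchbinder, Jain and Naor [7] improve the guarantee for ad auctions when each buyer is known to spend a given fraction of its budget. The idea that such a promise justifies a high coefficient early in the run is theirs. The curve studied here and the notion of compatibility come from [1]. We know of no other proof of the guarantee for this curve.

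**Simplified Competitive Analyses.** Splitting value into a price and a surplus is standard for posted prices; see Feldman et al. [8]. Eden et al. [9] use this device to analyse RANKING without writing a dual program. Niazadeh and Udwani [10] survey general templates based on convex programs and on LP-free certificates. Our bound on the optimum is this familiar elementary form of weak duality, and our telescoping sum is the usual one for exponential prices. What we add is the observation that the two-sided bound (4) below lets these steps handle the refined curve unchanged.

## 3 FORMAL MODEL & PRELIMINARIES

There are $M$ campaigns, and campaign $j$ has a *budget* of $B_j$ impressions. Budgets are positive integers, since rounding them down does not change the feasible allocations below. We number the impressions $i=1,\dots,n$ in order of arrival, so one index replaces the user-time pair of [1].

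The *score* $w_{ij}$ is the expected value of giving impression $i$ to campaign $j$, written $\pi^t_{ij}v_{ij}$ in [1]. A zero score means that the campaign is not a candidate. All other scores lie in a known interval $[\Pi,U]$, where $0<\Pi\le U\le1$. We put
$$A=\ln(1+2U/\Pi)\ge\ln3>1.$$

### 3.1 Offline Setting: The Benchmark

The best value achievable in hindsight is
$$\mathrm{OPT}=\max\Big\{\sum_{i,j}w_{ij}a_{ij}\;:\;a_{ij}\in\{0,1\},\ \ \sum_i a_{ij}\le B_j\ \ \forall j,\ \ \sum_j a_{ij}\le1\ \ \forall i\Big\}.\tag{1}$$

### 3.2 Online Setting: The Pacing Rule

Let $g_{ij}$ be the fraction of budget $B_j$ spent before impression $i$, and let $G_j$ be the fraction spent at the end. The *exponential pacing curve* is
$$\varphi(g)=\frac{\Pi}{2}\big(e^{Ag}-1\big).\tag{2}$$
It is increasing and convex, with $\varphi(0)=0$ and $\varphi(1)=U$. Given an *anticipated utilisation* $\tilde g_{ij}\in[0,1]$, the refined pacing coefficient is
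$$\lambda_{ij}=\begin{cases}\dfrac{g_{ij}}{\tilde g_{ij}}\,\varphi(\tilde g_{ij}),&g_{ij}<\tilde g_{ij},\\[2mm]\varphi(g_{ij}),&\text{otherwise.}\end{cases}\tag{3}$$
In [1, Statement 3] the forecast does not depend on $i$. The zero forecast gives the unrefined curve.

> **Algorithm 1: Allocation to the highest paced bid.** For each arriving impression $i$:
>
> 1. Every campaign with $w_{ij}>0$ and $g_{ij}<1$ bids $w_{ij}-\lambda_{ij}$.
> 2. If some bid is non-negative, give $i$ to a highest bidder. Otherwise, leave $i$ unallocated.

The output is feasible by construction. We write $\mathrm{ALG}$ for its value.

**Definition 1** (after [1]). *The forecasts are **compatible** with a run if $\tilde g_{ij}\le G_j$ for all $i$ and $j$.*

**Step size.** The analysis in [1] increases allocations continuously. To cover this setting, we also run Algorithm 1 *with step $1/m$*, for a positive integer $m$. Each impression is cut into $m$ pieces, which are offered in turn using the same bids $w_{ij}-\lambda_{ij}$, with the coefficients updated after each piece. A piece uses $1/m$ of a budget unit and earns $w_{ij}/m$. Unless a step is specified, impressions are indivisible.

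**Relation to the printed pseudocode.** Algorithm 1 uses the winning condition of [1, Section 4.3] and the curve of [1, Figure 1 and Algorithms 4–5]. It refuses negative bids, as in [1, Algorithm 1 and Section 5.1].

Algorithm 3 of [1] expresses the selection through a loop that raises a tentative allocation $a$ until all slacks are non-negative. This loop cannot be taken literally. With one campaign of budget $B$, forecast $1$ and first score $\Pi<U(1-1/B)$, the slack is $(U/B+\Pi-U)a-\Pi$, which is negative for all $a\ge0$. The loop also includes the tentative allocation in the utilisation when it reads the curve. Statement 3 covers that convention.

## 4 ANALYSING THE REFINED PACING RULE

### 4.1 The Worst-Case Guarantee

The only property of compatible forecasts that we use is
$$\varphi(g_{ij})\;\le\;\lambda_{ij}\;\le\;\varphi(G_j).\tag{4}$$
Intuitively, the left inequality ensures that an accepted impression is valuable enough to pay for the growth of $\varphi$. The right inequality limits the value of the impressions that a campaign misses.

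To measure that growth, define
$$\alpha_j=B_j\big(e^{A/B_j}-1\big),\qquad\alpha=\max_j\alpha_j.$$
Each $\alpha_j$ is at least $A$, and tends to $A$ as $B_j$ grows.

**Statement 1.** *For every $\Pi>0$, all budgets and all compatible forecasts, Algorithm 1 satisfies $\mathrm{OPT}\le\frac32\alpha\cdot\mathrm{ALG}$. Moreover, with compatible forecasts, $\mathrm{OPT}\le2A\cdot\mathrm{ALG}$ in both of the following cases:*

*(a) impressions are indivisible and every $B_j\ge2A$;*

*(b) budgets are arbitrary and the step is $1/m$ with $m\ge2A$.*

*In case (b), the guarantee improves to $\frac32A+o(1)$ as $m\to\infty$.*

*Proof.* See Appendix A.1. □

Case (b) is the guarantee of [1, Statement 3], without the restriction on $\Pi$. The zero forecast is always compatible, so the guarantee of [1, Statement 2] is a special case.

To see why the restriction disappears, note that on the linear segment the dual objective of [1] grows at rate $w_{ij}+\varphi(\tilde g)(1/\tilde g-1)$; see [1, Equation (36)]. For $\tilde g=1/2$ and $w_{ij}=\Pi$, this is $(e^{A/2}+1)/2$ times the score. No sharper estimate of that rate could therefore give $O(A)$. We instead charge each impression for the growth of $\varphi$, even while the algorithm follows the chord. Compatibility ensures that the two curves agree by the end of the run.

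### 4.2 Two Supplements

Neither of the following results is used in proving Statement 1. The first settles the budget requirement for indivisible impressions in the original parameter range.

**Statement 2.** *If $\Pi\ge0.064$, every $B_j\ge4$ and the forecasts are compatible, then $\mathrm{OPT}\le2A\cdot\mathrm{ALG}$. For each of the budgets $1$, $2$ and $3$, this inequality can fail at $\Pi=0.064$, even with the zero forecast.*

*Proof.* See Appendix A.2. □

The second allows a tentative allocation to be counted in the utilisation.

**Statement 3.** *Suppose that (3) is evaluated at any point of $[g_{ij},\,g_{ij}+1/B_j]$ in place of $g_{ij}$. If every $B_j\ge8A$ and the forecasts are compatible, then $\mathrm{OPT}\le2A\cdot\mathrm{ALG}$ for every $\Pi>0$.*

*Proof.* See Appendix A.2. □

## 5 EVALUATION ON EXTREMAL INSTANCES

We test the limits of Statement 1 on three instances, each with a single campaign of budget $B$.

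### 5.1 Role of the Forecast

**A compatible forecast can lose value.** Take $B=4$, $\Pi=2/15$ and $U=1$, with scores $2/15,\,2/15,\,1,\,1$. After $q$ allocations, the unrefined coefficient is $(2^q-1)/15$. The unrefined rule accepts all four impressions and earns $34/15$.

With forecast $0.7$, the coefficient for $q<2.8$ is $\sigma q/15$, where $\sigma=(2^{2.8}-1)/2.8\approx2.13$. The refined rule refuses only the second impression and earns $32/15$. Its final utilisation is $3/4$, so the forecast is compatible.

The loss persists for every step $1/m$. Of the two low-scoring impressions, the unrefined rule takes at least $\log_23>1.58$ units. The refined rule takes between $2/\sigma>0.93$ units and one unit. Both take the last two impressions in full, so the forecast remains compatible.

**Compatibility cannot be dropped.** Take forecast $1$ and $B$ impressions of score $\Pi$. The coefficient at utilisation $g$ is $Ug$, so at most $B\Pi/U+1$ impressions are accepted. As $B$ grows, the ratio tends to $U/\Pi$. For $\Pi=0.064$ and $U=1$, this exceeds $15$, whereas $2A<7$.

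### 5.2 Role of the Budget

Take the zero forecast. Present the scores $\min\{U,\varphi(k/B)+\Pi\}$ for $k=0,\dots,B-1$, followed by $B$ scores equal to $U$. The first $B$ impressions exhaust the budget, while $\mathrm{OPT}=BU$. Summing a geometric series gives
$$\mathrm{ALG}\le\sum_{k=0}^{B-1}\Pi e^{Ak/B}=\frac{2BU}{\alpha}.$$
Thus $\mathrm{OPT}/\mathrm{ALG}\ge\alpha/2$. For every budget, the bound $\frac32\alpha$ is within a factor of three of this algorithm's worst case.

## 6 CONCLUSIONS

With compatible forecasts, the refined coefficient stays between the current and final values of the exponential curve. This fact and a telescoping sum give the ratio $2A$ for every $\Pi>0$, provided that steps are small or budgets are at least $2A$. The same proof applies to any other coefficients satisfying (4). As in [1], compatibility is a hypothesis. We make no claim that a particular learning procedure produces compatible forecasts.

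## A APPENDIX

### A.1 The Main Proof

**Proof of Statement 1.** We first check (4). If $\lambda_{ij}=\varphi(g_{ij})$, it follows from $g_{ij}\le G_j$. Otherwise, $\lambda_{ij}$ lies on the chord of $\varphi$ over $[0,\tilde g_{ij}]$. It is then at least $\varphi(g_{ij})$ by convexity, and at most $\varphi(\tilde g_{ij})\le\varphi(G_j)$ by compatibility.

Let $b_i\ge0$ be the winning bid for impression $i$, with $b_i=0$ if $i$ is unallocated. Then $w_{ij}-\lambda_{ij}\le b_i$ for every $j$. This includes campaigns that do not bid, since they have $w_{ij}=0$ or $\lambda_{ij}=U$. By (4), $w_{ij}\le b_i+\varphi(G_j)$. Summing over the pairs of an optimal allocation gives
$$\mathrm{OPT}\le\sum_ib_i+\sum_jB_j\,\varphi(G_j).\tag{5}$$

When the algorithm gives $i$ to $j$, charge this impression
$$c_i=b_i+B_j\big[\varphi(g_{ij}+1/B_j)-\varphi(g_{ij})\big].$$
Since $\varphi(0)=0$, the charges telescope to the right side of (5). Using (2), then $\alpha_j\ge1$ and (4), and finally $b_i+\lambda_{ij}=w_{ij}\ge\Pi$, we obtain
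$$c_i=b_i+\alpha_j\Big(\varphi(g_{ij})+\frac\Pi2\Big)\le\alpha_j\Big(b_i+\lambda_{ij}+\frac\Pi2\Big)\le\frac32\,\alpha_j\,w_{ij}.\tag{6}$$
Hence $\mathrm{OPT}\le\frac32\alpha\cdot\mathrm{ALG}$.

For (a), the function $(e^x-1)/x$ is increasing, so $B_j\ge2A$ gives $\alpha_j\le2(\sqrt e-1)A<\frac43A$.

For (b), a run with step $1/m$ is an indivisible run with each impression repeated $m$ times and with budgets $mB_j\ge2A$, its value being divided by $m$. The repeated instance has optimum at least $m\cdot\mathrm{OPT}$, so (a) applies. Its parameter $\alpha$ tends to $A$ as $m\to\infty$. □

### A.2 Proofs of the Supplements

**Proof of Statement 2.** Here $A\le\ln32.25<3.48$. By (5), it suffices to show that each campaign's charges total at most $2A$ times the value it receives. For $B_j\ge2A$, this follows from (6).

Suppose that $4\le B_j<2A$, and put $r=e^{A/B_j}$. Then $A>2$ and $1/2<A/B_j<0.87$. Consequently,
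$$\sqrt e<r<2.39,\qquad\alpha_j\le\frac{1.39}{0.87}A<1.6A.$$
Measure scores, bids and charges in units of $\Pi/2$, and number the impressions given to $j$ by $k=0,1,\dots$. By (4) and the equality in (6), the score $w$, bid $b$ and charge $c$ of impression $k$ satisfy
$$w\ge\max\{2,\,r^k-1\},\qquad0\le b\le w-r^k+1,\qquad c=b+\alpha_jr^k.$$
Therefore,
$$\frac cA-2w\le\frac b2+1.6r^k-2w\le1.1r^k+0.5-1.5w\le\min\{1.1r^k-2.5,\ 2-0.4r^k\}.$$
For $k=0,1,2,3$, the right side is at most $-1.4,\ 0.13,\ 0.92,\ 0.21$, respectively. For $k\ge4$, it is negative. Every partial sum starting at $k=0$ is thus negative, which proves the bound.

For sharpness, take $\Pi=0.064$, $U=1$, the zero forecast and one campaign of budget $B$. Present the scores in Table 1, followed by $B$ scores equal to $1$. The listed scores are all accepted and exhaust the budget, while $\mathrm{OPT}=B$. Each ratio exceeds $7$, and $7>2A$. □

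| $B$ | Coefficients (rounded up) | Initial scores | $\mathrm{OPT}/\mathrm{ALG}$ |
|---|---|---|---|
| 1 | 0 | 0.064 | $1/0.064$ |
| 2 | 0, 0.1498 | 0.064, 0.15 | $2/0.214$ |
| 3 | 0, 0.0699, 0.2923 | 0.064, 0.07, 0.293 | $3/0.427$ |

**Table 1: Small budgets for which the ratio $2A$ fails with indivisible impressions.**

**Proof of Statement 3.** The curve (3) is increasing, so the left inequality in (4) still holds, and hence so does (6). Since $e^{A/B_j}\le e^{1/8}<1.14$, the right inequality is replaced by
$$\lambda_{ij}\le\varphi(G_j+1/B_j)\le1.14\,\varphi(G_j)+0.07\,\Pi.$$
We still have $w_{ij}\le b_i+\lambda_{ij}$. For a positive score, $\Pi\le w_{ij}$ then gives $0.93\,w_{ij}\le1.14\,(b_i+\varphi(G_j))$. Thus (5) holds with its right side multiplied by $1.23$. Finally, $\alpha\le8(e^{1/8}-1)A<1.07A$, and $1.23\cdot1.5\cdot1.07<2$. □
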